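# Breadth-First Contact Tracing Revises Its Source Estimate Θ(log^{4/3} N) Times

Claude

*Autonomous unpublished manuscript*

**Abstract.** A contact tracer uncovers an epidemic network one case at a time and recomputes the maximum-likelihood source after each case. On balanced trees, breadth-first search (BFS) is known to move this estimate along a shortest path to its final value. We ask what happens on the trees that an epidemic actually produces. For a Susceptible-Infectious epidemic with $N$ cases on the $d$-regular tree, traced from a random index case, the shortest path has length $O(\log N)$. We prove that the BFS estimate nevertheless changes $(C_d+o(1))(\log N)^{4/3}$ times, and that almost every change returns to a previously rejected suspect. The constant $C_d$ is explicit, involves the variance of Chernoff's distribution, and does not depend on the order in which contacts are scanned. Randomized depth-first search (DFS) makes at most $(\log N)^{1+o(1)}$ changes.

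## I. Introduction

Backward contact tracing looks for the origin of an outbreak while the data are still being collected. Tan, Yu, Chen and Poor [1] model this as online graph exploration. The traced network grows from an index case by BFS or DFS, and the maximum-likelihood (ML) source of the traced network is reported at every stage. These estimates form a walk on the epidemic network, each step of which redirects the investigation to a different person.

This paper determines the length of the BFS walk under the spreading model that defines the likelihood. The estimate spends most of its moves shuttling between pairs of distant clusters of nearly equal size. This oscillation follows the cube-root scaling familiar from shape-constrained statistics.

### A. Related Works

Shah and Zaman [2] identified the ML source on a regular tree with the rumor center, which is the centroid. Its accuracy, and that of related estimators, is well understood when the whole infected tree is observed [3], [4], [5]. Jog and Loh [6] proved that the centroid changes only finitely often when nodes are revealed in order of infection. A tracer does not know that order. Tracing for containment, and tracing with symptom onset times, are studied in [7] and [8].

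The closest work is [1]. Its Theorem 1 says that the BFS trajectory is a shortest path if the epidemic network is a regular tree whose leaf depths, measured from some node, differ by at most one. Its Lemma 1 and Theorem 2 bound the returns of the DFS trajectory. We know of no earlier asymptotic analysis of these trajectories on a random epidemic network.

Our proof uses size-biased trees in the spirit of [9], and the martingale approach to tree profiles of [10], [11]. The constant $k_1$ below was computed by Groeneboom [12]. The idea that rare pairs of nearly equal peaks govern fluctuations in a Brownian potential with a parabolic term is familiar in statistical physics; see [13].

### B. Main Contributions

- We prove a law of large numbers, with exponent $4/3$ and an explicit constant, for the number of changes of the BFS estimate. It holds simultaneously for all scanning orders and tie-breaking rules.
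- We show that the leading term disappears if the estimate is updated only after complete BFS layers.
- We show that randomized DFS makes at most $(\log N)^{1+o(1)}$ changes, which separates the two strategies on a common metric.

## II. Contact Tracing Problem Formulation

### A. Epidemic Spreading Model

The underlying network is the infinite $d$-regular tree, with $d\ge3$ fixed, and we write $b=d-1$. The infection starts at one source and crosses each edge after an independent exponential delay of mean one. The *epidemic network* $\mathbb G_N$ consists of the first $N$ infected nodes and does not change during tracing. The *index case* is a uniformly random node of $\mathbb G_N$.

Logarithms are natural unless a base is shown, and limits are taken as $N\to\infty$. The constants $c,C>0$ depend only on $d$ and may change from line to line.

### B. Forward and Backward Contact Tracing

Root $\mathbb G_N$ at the index case and give the children of each node a *scanning order*. Forward tracing lists the nodes by BFS, with a first-in first-out queue, or by DFS. Let $G_n$ be the tree formed by the first $n$ listed nodes.

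Backward tracing reports a maximizer $v_n^*$ of the likelihood $\mathbb P(G_n\mid v)$. By [2], the maximizers are the centroids of $G_n$, that is, the nodes whose removal leaves no component larger than $n/2$. Ties may be broken arbitrarily.

Consecutive estimates are equal or adjacent. Indeed, whichever of $G_n,G_{n+1}$ has odd size has a unique centroid, this node is also a centroid of the other tree, and two centroids of one tree are adjacent.

As in [1], let $S_2$ be the set of moves to a node never selected before, and $S_3$ the set of moves back to an earlier estimate. Let $U_e$ count the *outward crossings* of an edge $e$, meaning the moves across $e$ away from the index case. The number of changes is

$$
L_N=|S_2|+|S_3|=2\sum_eU_e-\operatorname{dist}(v_1^*,v_N^*). \tag{1}
$$

## III. The Trajectory of the Estimate under BFS and DFS

### A. Contact Tracing by Breadth-First Search

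Let $\rho\in(1,b)$ be the unique solution of

$$
\log\rho=\frac1\rho-\frac1b. \tag{2}
$$

Let $\mathbb B$ be a standard two-sided Brownian motion. We use the following result of Groeneboom [12, Section 1 and Lemmas 2.3–2.4]. The locations of the vertices of the least concave majorant of $\mathbb B(u)-u^2$ form a stationary point process of intensity

$$
k_1=8\,\mathbb E\Big[\big(\arg\max_u\{\mathbb B(u)-u^2\}\big)^2\Big]\approx2.10848 .
$$

(Those lemmas count the jumps of $x\mapsto\arg\max_u\{\mathbb B(u)-(u-x)^2\}$. This process runs through the vertices, and its difference from $x$ is stationary.)

**Theorem 1.** *Under BFS tracing, $L_N/(\log N)^{4/3}$ converges in probability to*

$$
C_d=\frac{3k_1}{2}\left(\frac{d-1}{d-2}\right)^{4/3}\left(\frac{(\rho+1)\log\rho}{4\rho^2}\right)^{1/3}. \tag{3}
$$

*Moreover, $|S_2|\le C\log N(\log\log N)^3$ with probability tending to one, so $|S_3|/L_N\to1$ in probability. These statements hold even if the scanning orders and the tie-breaking are chosen with full knowledge of the epidemic.*

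For example, $C_3\approx3.57$ and $C_4\approx2.58$. No scanning order reduces the leading term, but a different update schedule removes it.

**Corollary 1.** *Let $\hat v_r$ be the BFS estimate once all nodes within distance $r$ of the index case have been traced. Then*

$$
(\log N)^{-4/3}\sum_r\operatorname{dist}(\hat v_{r-1},\hat v_r)\to0\quad\text{in probability.}
$$

### B. Contact Tracing by Depth-First Search

**Theorem 2.** *Under DFS tracing with independent uniformly random scanning orders, $L_N\le C\log N(\log\log N)^6$ with probability tending to one.*

Thus BFS, which never backtracks on the balanced trees of [1], is the less stable strategy on a typical epidemic network.

### C. Interpretation as a Competition Between Clusters

The following heuristic explains the exponent. Call the path from the index case to the source the *spine*. Near distance $k$ along the spine, the logarithmic sizes of the traced side clusters look like a random walk minus a parabola. The competing peaks of this landscape are about $k^{2/3}$ apart.

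Each BFS layer multiplies two competing clusters by roughly $\rho$, but at different moments. When their sizes are close, the lead therefore changes hands twice per layer. Their growth rates differ only by order $k^{-1/3}$, so the contest lasts for order $k^{1/3}$ layers. Summing $k^{1/3}$ along the spine gives $(\log N)^{4/3}$.

## IV. The Epidemic Network Seen from the Index Case

This section states the lemmas behind the theorems. Their proofs are in the Appendix. Put

$$
t=\frac{\log N}{b-1},\qquad \ell=\lceil(\log t)^3\rceil,\qquad h=\log\rho,\qquad z=\frac b\rho,\qquad g=1+\frac1\rho .
$$

Then $1<z<b$ and $0<h<1$, and (2) reads $z-1=bh$.

### A. Spine and Bushes

A *branch of age $a$* consists of a base node, infected $a$ time units ago, and the infected nodes beyond one given edge at the base. A *bush* is a union of between $1$ and $b$ independent branches with a common base.

Define a random tree, with law $\mathbb Q$, as follows. Let $a_0$ be exponential with rate $b-1$, conditioned to be less than $t$. Let $\Pi$ be an independent Poisson process of rate $b$ on $\mathbb R$. Write $a_1<\dots<a_{D-1}$ for its points in $(a_0,t)$, and put $a_D=t$. Take a path $v_0,\dots,v_D$, the spine, and attach to each $v_i$ an independent bush of age $a_i$. This bush has $b$ branches if $i\in\{0,D\}$ and $b-1$ otherwise.

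**Lemma 1.** *Conditioned on having $N$ nodes, this tree rooted at $v_0$ has the law of $\mathbb G_N$ rooted at the index case, given that the index case is not the source. If an event depends only on the bush at $v_D$, or only on the remaining randomness, the conditioning multiplies its probability by at most $C$.*

For a bush of age $a$, let $Z(a,j)$ count the nodes within distance $j$ of the base. Let $Z_x(a,j)$ count those among them in the subtree of a node $x$, whose depth is denoted by $|x|$. With $b$ branches, the mean of $Z(a,j)$ is

$$
m(a,j)=\sum_{n=0}^jb^n\,\mathbb P(\mathrm{Poisson}(a)\ge n).
$$

Define

$$
\phi(a,j)=\min_{1\le\zeta\le b}\{(\zeta-1)a+j\log(b/\zeta)\},\qquad \nu(a,j)=a^{-1/2}e^{\phi(a,j)}. \tag{4}
$$

The minimizer is the point of $[1,b]$ closest to $j/a$.

**Lemma 2.** *There is $\kappa<1$ such that, for all bushes, all $a,s\ge0$ and all integers $j,n\ge0$:*

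*(a) $|\log m(a,j)-\phi(a,j)|\le C\log(j+2)$.*

*(b) $\sum_{|x|=n}\mathbb EZ_x(a,j)^2\le C\kappa^nm(a,j)^2$.*

*(c) $\mathbb P(Z(a,j)\le e^{-s}m(a,j))\le Ce^{-c\sqrt s}$.*

*(d) As $a\to\infty$ and $j/a\to z$, the ratio $m/\nu$ tends to a positive constant, and $Z/\nu$ converges in $L^2$ to a function $W$ of the edge delays. It satisfies $\mathbb P(W\le e^{-s})\le Ce^{-c\sqrt s}$.*

Let $\mathcal G$ be the event that the following three properties hold.

1. We have $a_0\le\ell$ and $D\le2bt$, every bush has height at most $Ct$, and for all $0\le i<i'\le D$,
$$
|a_{i'}-a_i-(i'-i)/b|\le\ell\sqrt{i'-i}. \tag{5}
$$
2. The bush at each $v_i$, and each of its branches, satisfies $|\log Z(a_i,j)-\phi(a_i,j)|\le\ell$ for all $j$.
3. In the bush at each $v_i$, we have $Z_x(a_i,j)<Z(a_i,j)/(4d)$ for all $j$ and all $x$ of depth $\ell$.

Then $\mathbb Q(\mathcal G)\to1$. Property 1 follows from Bernstein's inequality and the bound $b^n\mathbb P(\mathrm{Poisson}(t)\ge n)\le(ebt/n)^n$. For Properties 2 and 3, only $O(t^2)$ pairs $(i,j)$ then need checking. Each fails with probability at most $Ce^{-c\sqrt\ell}$, by Markov's inequality and Lemma 2(a)–(c) with $s$ a small multiple of $\ell$. On $\mathcal G$, BFS has $O(t)$ layers.

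### B. Crossings of a Single Edge

Fix an edge. After BFS layer $r$, let $A(r)$ count the traced nodes on the side of the index case, and $B(r)$ those on the far side. The far nodes of a layer are traced consecutively. Let $A'(r)$ be the count on the near side while this happens in layer $r$.

If one side has a strict majority, every centroid lies on that side. Hence the edge is crossed outward at most once per layer. A crossing in layer $r$ implies

$$
B(r-1)\le A'(r)\le B(r), \tag{6}
$$

and strict inequalities in (6) imply a crossing. Since $A(r)\le(d+1)A(r-1)$ and $B(r)\le1+bB(r-1)$, a crossing also implies

$$
(d+1)^{-1}\le A(r)/B(r)\le d+1. \tag{7}
$$

Put $\Phi_i=\phi(a_i,r-i)$ for $0\le i\le\min(r,D)$. On $\mathcal G$, an outward crossing of the spine edge $e_k=v_kv_{k+1}$ in layer $r$ therefore requires

$$
\Big|\max_{i\le k}\Phi_i-\max_{i>k}\Phi_i\Big|\le3\ell. \tag{8}
$$

Now suppose $a=a_k\ge t^{1/4}$. Write $r=k+j$ and $\alpha_i=a_{k+i}$, and define

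$$
\sigma=a^{1/3},\qquad w=\lceil\ell^5\sigma^2\rceil,\qquad \mathcal J=\{j\in\mathbb Z:|j-za|\le\ell^4\sigma^2\},
$$

$$
V_i=V_i(j)=\phi(\alpha_i,j-i)-\phi(a,j).
$$

**Lemma 3.** *On $\mathcal G$, for every BFS scanning order:*

*(a) Edges off the spine have $O(t\ell)$ outward crossings in total.*

*(b) All but $O(t^{4/3}/\ell)$ outward crossings of spine edges $e_k$ have $a_k\ge t^{1/4}$ and $j\in\mathcal J$.*

*(c) If $a_k\ge t^{1/4}$ and $j\in\mathcal J$, then $V_i\le-\sigma$ whenever $|i|\ge w$ and $V_i$ is defined.*

### C. The Local Landscape

By the Mecke formula, expected sums over the points $a$ of $\Pi$ are integrals against $b\,da$ of expectations in the following *local model*. We have $\alpha_0=a$, the gaps $\alpha_{i+1}-\alpha_i$ for $i\in\mathbb Z$ are independent exponentials of rate $b$, and each point carries the delays of $b-1$ independent branches. All estimates in this model are uniform over $a\in[t^{1/4},t]$. Uniform integrability is meant asymptotically, along any sequence of such $a$.

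Let $\mathcal E_+$ and $\mathcal E_-$ be the events that the $\alpha_i$ satisfy (5) on $[0,2w]$ and on $[-2w,0]$, respectively. Their intersection $\mathcal E$ has probability tending to one. Put

$$
y=(j-za)/\sigma^2,\qquad u=i/\sigma^2,\qquad R_i=h\,\big(b(\alpha_i-a)-i\big).
$$

Thus $R$ is a centered two-sided random walk with step variance $h^2$.

Near the ray $j=za$ we have $\phi(a,j)=(z-1)a+hj-\Psi(a,j)$, where

$$
\Psi(a,j)=j\log\frac j{za}-j+za=\frac{(j-za)^2}{2za}+O\Big(\frac{|j-za|^3}{a^2}\Big),\qquad |\nabla\Psi|=O(|j/a-z|).
$$

On $\mathcal E_\pm$, for indices in the corresponding range, $j-i-z\alpha_i=\sigma^2(y-gu)+O(\ell^4\sigma)$. Substitution gives, for real $j$ with $|y|\le\ell^4$,

$$
V_i=\tilde V_i+O(\ell^{15}),\qquad\text{where }\ \tilde V_i=R_i+\frac\sigma{2z}(2gyu-g^2u^2), \tag{9}
$$

$$
\partial_jV_i=\log\frac{j\alpha_i}{(j-i)a}=\frac{gu}{z\sigma}+O(\ell^{10}\sigma^{-2}), \tag{10}
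$$

$$
|(V_{i'}-V_i)-(R_{i'}-R_i)|\le C\,\frac{1+|y|+|u|+|u'|}{\sigma}\,|i'-i|+1, \tag{11}
$$

with $u'=i'/\sigma^2$.

Let $I_-=\{-w,\dots,0\}$ and $I_+=\{1,\dots,w\}$. Define the following functions of $j$:

$$
M_\pm=\max_{i\in I_\pm}V_i,\qquad \Delta=M_+-M_-,\qquad \Sigma_\pm=\sum_{i\in I_\pm}e^{V_i-M_\pm},\qquad\Sigma=\Sigma_++\Sigma_-.
$$

On $\mathcal E_\pm$ we have $M_\pm\ge-C$ by (11), and $V_i\le-c\ell^{10}\sigma$ for $w\le\pm i\le2w$ by (9). The set of *near ties* is $\mathcal N_\lambda=\{j\in\mathcal J:|\Delta|\le\lambda\}$ on $\mathcal E$, and is empty off $\mathcal E$.

**Lemma 4.** *For $j\in\mathcal J$, $x\in\mathbb R$ and $1\le\lambda\le\sigma$:*

*(a) $\mathbb E[\Sigma_\pm;\ x-1<M_\pm\le x,\ \mathcal E_\pm]\le C(1+|y|)^2/\sigma$.*

*(b) $\mathbb E\sum_{j\in\mathcal N_\lambda}\sqrt{\Sigma}\le C\lambda\sigma$.*

*(c) For fixed $\lambda$, the variables $|\mathcal N_\lambda|/\sigma$ are uniformly integrable.*

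The last lemma replaces the number of crossings by $\hat U(a)=|\mathcal N_{h/2}|$, which depends only on the ages along the spine.

**Lemma 5.** *We have $\mathbb E\hat U(a)=(k_1(hzg/4)^{1/3}+o(1))\sigma$. There is also a function $\mathcal D(a)$ of the ages and branch delays at indices $|i|\le2w$, with $\mathbb E\mathcal D(a)=o(\sigma)$, such that the following holds on $\mathcal G$. If $a_k\ge t^{1/4}$ and $2w<k<D-2w$, then for all scanning orders and tie-breaking rules, the number of outward crossings of $e_k$ with $j\in\mathcal J$ differs from $\hat U(a_k)$ by at most $\mathcal D(a_k)$.*

## V. Conclusion

On a random epidemic tree, the BFS source estimate travels a distance of order $(\log N)^{4/3}$ to reach a node $O(\log N)$ hops away. The excess comes from comparing clusters in the middle of a layer, when one has been extended and the other has not.

Our results are asymptotic and give no rate of convergence. We leave open the exact order in Corollary 1, the removal of the iterated logarithm from Theorem 2, and the extension to irregular networks.

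## Appendix

### A. Proof of Theorem 1

We work under $\mathbb Q$ and on $\mathcal G$. By (1) and Lemma 3, up to an error $o(t^{4/3})$, the number $L_N$ is twice the number of outward crossings of spine edges with $a_k\ge t^{1/4}$ and $j\in\mathcal J$. Put $\bar w=\lceil\ell^5t^{2/3}\rceil$.

First consider the edges with $a_k>t-3\bar w$. By (8) and Lemma 3(c), a crossing forces $M_-$ to lie within $3\ell$ of a number determined by $j$ and the ages from $a_k$ upward. By Lemma 4(a), this happens together with $\mathcal E_-$ with probability $O(\ell^9/\sigma)$. The Mecke formula bounds the expected number of such crossings by

$$
O(\bar w\cdot\ell^4t^{2/3}\cdot\ell^9t^{-1/3})=o(t^{4/3}).
$$

The remaining edges correspond to the points of $\Pi'=\Pi\cap[t^{1/4},t-3\bar w]$. By (5), they satisfy $2w<k<D-2w$. Lemma 5 and the Mecke formula give $\mathbb E\sum_{a\in\Pi'}\mathcal D(a)=o(t^{4/3})$ and

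$$
\mathbb E\sum_{a\in\Pi'}\hat U(a)=\Big(\tfrac34\,bk_1(hzg/4)^{1/3}+o(1)\Big)t^{4/3}.
$$

To prove concentration, truncate each $\hat U(a)$ at $Qt^{1/3}$. By Lemma 4(c), this changes the mean by at most $(\varepsilon_Q+o(1))t^{4/3}$, where $\varepsilon_Q\to0$ as $Q\to\infty$.

Since $\hat U(a)$ vanishes off $\mathcal E$, it depends only on $\Pi\cap[a-2\bar w,a+2\bar w]$. Group the points into intervals of length $2\bar w$. Each of the $O(t/\bar w)$ truncated group sums has second moment $O(Q^2t^{2/3}\bar w^2)$ and is independent of all but four others. The total variance is thus $O(Q^2t^{5/3}\bar w)=o(t^{8/3})$. Chebyshev's inequality, followed by $Q\to\infty$, yields

$$
L_N/t^{4/3}\to\tfrac32\,bk_1(hzg/4)^{1/3}\quad\text{in probability.}
$$

Since $zg=b(\rho+1)/\rho^2$, this gives (3). Also, $|S_2|$ is the number of edges ever crossed, which is at most $D+O(t\ell)$ by Lemma 3(a).

None of the exceptional events involves the scanning orders or the tie-breaking. The event $\mathcal G$ is the intersection of an event for the bush at $v_D$ and an event for the remaining randomness. The other exceptional events do not involve that bush. Lemma 1 therefore transfers the result to $\mathbb G_N$, because the index case is the source with probability only $1/N$. ∎

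### B. Proof of Lemma 1

The total infection rate depends only on the number of infected nodes. So the sequence of infected sets is independent of the times at which it changes. Hence the epidemic at time $t$, conditioned on having size $N$, is distributed as $\mathbb G_N$.

Consider pairs consisting of an epidemic at time $t$ and an infected non-source node $v_0$. Give each pair the probability weight of its epidemic, and normalize. Given the size, the epidemic then keeps its conditional law, and $v_0$ is uniform among the non-source nodes.

There are $db^{D-1}$ nodes at distance $D$ from the source. The ages $a_0<\dots<a_{D-1}$ along the path to one of them have density $e^{-(t-a_0)}$. The resulting density is proportional to $b^De^{a_0}$, as it is under $\mathbb Q$. Delays off the path are unaffected. This proves the first claim.

Let $\mathrm{NB}(\theta)$ denote the law with masses $\binom{n+\theta-1}{n}N^{-\theta}(1-1/N)^n$. The number of non-base nodes of a branch is a birth process with rates $1+(b-1)n$, so at age $t$ it has law $\mathrm{NB}(1/(b-1))$. The bush at $v_D$ consists of $b$ such branches, and the rest of the tree is an independent size-biased branch without its base. Each of the two parts therefore has size $1+\mathrm{NB}(\theta)$, with $\theta=b/(b-1)>1$.

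The point probabilities of this law are at most $C/N$. The total size $2+\mathrm{NB}(2\theta)$ equals $N$ with probability at least $c/N$. Conditioning on the part that determines the event proves the second claim. ∎

### C. Proof of Lemma 2

*(a)* Chernoff's bound gives $m\le(j+1)e^\phi$. For the lower bound, keep the term $n=\min(j,\lfloor ba\rfloor)$. If $j\le a$, use $\mathbb P(\mathrm{Poisson}(a)\ge j)\ge\mathbb P(\mathrm{Poisson}(j)=j)$. Otherwise bound the tail below by $\mathbb P(\mathrm{Poisson}(a)=n)$. Stirling's formula gives $m\ge ce^\phi/\sqrt{j+1}$ in each case.

*(b)* Set $m=0$ when an argument is negative, and let $T$ be exponential with mean one. Then $m(a,j)=1+b\,\mathbb Em(a-T,j-1)$. We also have $\partial_am\le bm$, and $m(a,j)\le d\,m(a,j-1)$ for $j\ge1$. Hence

$$
m(a-s,j-n)\ge e^{-bs}d^{-n}m(a,j)\qquad(0\le s\le a,\ 0\le n\le j). \tag{12}
$$

Let $f(s)=m(a-s,j-1)/m(a,j)$. This function is nonincreasing, takes values in $[0,1]$, and satisfies $b\,\mathbb Ef(T)=1-1/m(a,j)$. We claim that $b\,\mathbb Ef(T)^2\le\kappa<1$.

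The claim is clear if $a\le3$, since $m$ is then bounded, and also if $f(0)\le2/3$. Otherwise $f(2)\le1/(b(1-e^{-2}))<2/3$, so $f(s_0)=2/3$ for some $s_0\le2$. By (12), $\frac23e^{-b}\le f\le\frac23$ on $[s_0,s_0+1]$. Thus $\mathbb E[f(T)(1-f(T))]\ge c$, and the claim follows.

Independence of the branches gives $\mathbb EZ^2\le m^2+\sum_{|x|=1}\mathbb EZ_x^2$. By induction on $j$, we get $\mathbb EZ^2\le m^2/(1-\kappa)$. Apply this bound to each subtree at depth $n$, and then apply the claim $n$ times.

*(c)* We may assume that $s$ is large. Since $Z\ge1$, we may also assume $m\ge e^s$. As $m\le\min(e^{ba},d^j)$, this gives $a\ge s/b$ and $j\ge s/\log d$.

Let $n=\lceil\log_bs\rceil$. With probability at least $1-Cse^{-s/(2bn)}$, every delay in the first $n$ levels is at most $s/(2bn)$. Condition on such delays. There are at least $s/b$ nodes $x$ at depth $n$. Their counts $Z_x$ are independent, and by (12) each has mean at least $e^{-s/2}d^{-n}m\ge2e^{-s}m$. By (b) and the Paley–Zygmund inequality, each exceeds half its mean with probability at least $c$. The total failure probability is at most $Cse^{-s/(2bn)}+e^{-cs}$.

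*(d)* Let $p_n=\mathbb P(\mathrm{Poisson}(a)=n)$. For each fixed integer $n$ we have $p_{j+n}/p_j\to z^{-n}$, and for all integers $n$ we have $p_{j+n}/p_j\le(a/j)^n$. Dominated convergence and Stirling's formula give

$$
m(a,j)\sim\frac{b^jp_j}{(1-1/z)(1-1/\rho)}\sim c_0\,\nu(a,j)
$$

for a constant $c_0>0$. Hence $m(a-s,j-n)/\nu(a,j)\to c_0e^{-(z-1)s}\rho^{-n}$ boundedly, for $s\ge0$.

Let $s_x$ be the passage time from the base to $x$. The conditional mean of $Z/\nu$, given the delays in the first $n$ levels, therefore converges in $L^2$ to $c_0\rho^{-n}\sum_{|x|=n}e^{-(z-1)s_x}$. By (b), this conditional mean is within $C\kappa^{n/2}$ of $Z/\nu$ in $L^2$. So $Z/\nu$ is Cauchy in $L^2$. Its limit inherits the tail bound from (c). ∎

### D. Proof of Lemma 3

*(a)* By (7), an edge crossed outward in layer $r$ has at least a fraction $1/(d+2)$ of the traced nodes beyond it at the end of that layer. Such edges lie on at most $d+2$ paths from the root. By Property 3, they occupy fewer than $\ell$ edges of each path off the spine. Now sum over the $O(t)$ layers.

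*(b)* There are $O(t^{1/4})$ edges with $a_k<t^{1/4}$, and they contribute $O(t^{5/4})$ crossings.

For the other edges, let $\zeta_i$ be the minimizer in (4) for $\Phi_i$, and put $\gamma_i=(\zeta_i-1)/b-\log(b/\zeta_i)$. This is an increasing bi-Lipschitz function of $\zeta_i$ that vanishes at $z$. By (4) and (5),

$$
\Phi_{i'}\le\Phi_i+\gamma_i(i'-i)+b\ell\sqrt{|i'-i|}. \tag{13}
$$

Suppose that $e_k$ is crossed outward with $j\notin\mathcal J$. Then $\gamma=\gamma_k$ satisfies $c\ell^4/\sigma\le|\gamma|\le C$. Put

$$
n=\lceil\ell^3/\gamma^2\rceil\le C\sigma^2\ell^{-5},\qquad i=k+n\operatorname{sign}\gamma.
$$

We have $0\le i\le r$, because $k\ge ca$, and because $j>za$ when $\gamma>0$.

Assume that $i\le D$. By (5), $|\gamma_i-\gamma|\le Cn/a=o(|\gamma|)$. So (13), applied from $i$ to $k$, gives $\Phi_i\ge\Phi_k+\ell^3/(3|\gamma|)$. For every $i'$ on the other side of $e_k$, (13) applied from $k$ gives $\Phi_{i'}\le\Phi_k+C\ell^2/|\gamma|$. This contradicts (8).

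Hence $q=D-k$ satisfies $1\le q<\ell^3/\gamma^2$. For a given $q$, this allows only $O(t\ell^{3/2}q^{-1/2})$ of the $O(t)$ layers. Summing over $q\le Ct^{2/3}\ell^{-5}$ gives $O(t^{4/3}/\ell)$.

*(c)* On a side where the index $\pm w$ exists, (9) gives $V_{\pm w}\le-c\ell^{10}\sigma$, and (5) gives $\pm\gamma_{k\pm w}\le-c\ell^5/\sigma$. By (13), moving farther out increases $V$ by at most $C\sigma\ell^{-3}$. ∎

### E. Proof of Lemma 4

*Step 1: A barrier estimate.* For the walk $R$ read in either direction, small $\mu>0$, $x\ge0$ and $n_0\ge\mu^{-2}$, we claim that

$$
\mathbb P(R_n\le x+\mu n\text{ for all }0\le n\le n_0)\le C(1+x)\mu. \tag{14}
$$

Let $p(x)$ be the same probability with $n_0=\infty$. Choose $\vartheta>0$ so that $e^{\vartheta(R_n-\mu n)}$ is a martingale. Then $\vartheta$ is of order $\mu$. The overshoot at first passage is exponential in one direction and bounded in the other, so optional stopping gives

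$$
1-e^{-\vartheta x}\le p(x)\le\vartheta(x+C).
$$

The event $\{R_n\le\mu n\text{ for all }n>n_0\}$ has probability at least $\mathbb P(R_{n_0}\le0)\,p(\mu n_0)\ge c$. Both this event and the event in (14) are decreasing in the steps, and their intersection has probability at most $p(x)$. Harris's inequality proves (14).

*Step 2: Visits near the maximum.* Put $K=1+|y|$. For an integer $q\ge0$, let $I$ be an interval within the block $\{i\in I_\pm:q\le|u|<q+1\}$. For $1\le\lambda\le\ell^2$ and real $x$, we claim that

$$
\mathbb E\big[\#\{i\in I:V_i\ge x-\lambda\};\ M_\pm\le x,\ \mathcal E_\pm\big]\le C\lambda^3\,\frac{K+q}\sigma\,\mathbb P\Big(\max_I\tilde V_i\ge x-\ell^{16}\Big). \tag{15}
$$

We treat the right side, as the left side is the same with the indices reversed. Take $\mu=C(K+q)/\sigma$. By (11), on $\mathcal E_+$,

$$
V_{i+n}-V_i\ge R_{i+n}-R_i-\mu n-1\qquad(i\in I,\ 0\le n\le\lceil\sigma^2\rceil).
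$$

By the central limit theorem, we can choose $n_1=O(\lambda^2)$ with $\mathbb P(R_{n_1}>\lambda+2)\ge1/4$. For large $N$ we have $\mu n_1\le1$.

Call $i\in I$ a *visit* if $V_i\ge x-\lambda$ and $\tilde V_i\ge x-\ell^{16}$. On $\mathcal E_+$, the second condition follows from the first by (9). Let $\tau_1$ be the first visit, and $\tau_{s+1}$ the first visit at or after $\tau_s+n_1$. The number of visits is at most $n_1$ times the number of finite $\tau_s$.

On $\mathcal E_+\cap\{M_+\le x\}$, we have $V_i\le x$ throughout $[1,2w]$. If also $\tau_s<\infty$, then $R$ gains at most $\lambda+2$ over the $n_1$ steps following each of $\tau_1,\dots,\tau_{s-1}$. After $\tau_s$, its increments stay below $\lambda+1+\mu n$ for $\lceil\sigma^2\rceil$ steps. By the strong Markov property and (14), all this has probability at most $\mathbb P(\tau_1<\infty)(3/4)^{s-1}C\lambda\mu$. Summing over $s$ proves (15).

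*Step 3: Part (a).* Let

$$
\chi_\pm=\sup_{\pm i\ge0}\frac{|R_i|}{\sigma(1+|u|)}.
$$

Doob's inequality on dyadic ranges of $u$ shows that every moment of $\chi_\pm$ is uniformly bounded. For $q\ge CK$, the process $\tilde V$ can reach $-\sigma$ in block $q$ only if $\chi_\pm\ge cq$. This has probability $O(q^{-10})$.

Since $M_\pm\ge-C$, we may assume $x\ge-C$. The sum of (15) over all blocks is then at most $C\lambda^3K^2/\sigma$. When $x-1<M_\pm\le x$,

$$
\Sigma_\pm\le C\sum_{\lambda=1}^{\ell^2}e^{-\lambda}\,\#\{i\in I_\pm:V_i\ge x-\lambda\},
$$

because the omitted terms total at most one and the count for $\lambda=1$ is at least one. This proves (a).

*Step 4: Part (b).* The two sides are independent. Conditioning on one and applying (a) to the other gives $\mathbb E[\Sigma;\,j\in\mathcal N_\lambda]\le C\lambda K^2/\sigma$.

Suppose that $K$ is large and $\chi_+,\chi_-\le cK$ for a small $c$. By (9), the maximum on the side having the sign of $y$ is at least $y^2\sigma/(3z)$, and the other maximum is at most $K\sigma$. So $|\Delta|>\sigma$. Thus, for large $K$, a near tie requires $\chi_+>cK$ or $\chi_->cK$, each of which has probability $O(K^{-10})$. Condition on that side and apply (a) to the other. For all $K$, we obtain

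$$
\mathbb P(j\in\mathcal N_\lambda)\le C\lambda K^{-8}/\sigma. \tag{16}
$$

By Cauchy–Schwarz, $\mathbb E[\sqrt\Sigma;\,j\in\mathcal N_\lambda]\le C\lambda K^{-3}/\sigma$. The values of $y$ are spaced by $\sigma^{-2}$, so summing over $j$ proves (b).

*Step 5: Part (c).* Fix $\delta\in(0,1)$. Call $j$ *early* if $M_+$ is attained in $I=[1,\delta\sigma^2]$. Condition on the left side and apply (15) with $x=M_-+\lambda$ and width $2\lambda$. This gives

$$
\mathbb P(j\in\mathcal N_\lambda,\ j\text{ early})\le\frac{C\lambda^3K}\sigma\,\mathbb P\Big(\max_I\tilde V_i\ge M_--\ell^{16},\ \mathcal E_-\Big).
$$

By (9) and Donsker's theorem, the last probability tends to zero as $N\to\infty$ and then $\delta\to0$, uniformly for bounded $y$. Here we use that the limit of $M_-/\sigma$ is almost surely positive. Large $|y|$ are controlled by (16). So the expected number of early near ties is at most $(\varepsilon_\delta+o(1))\sigma$, with $\varepsilon_\delta\to0$ as $\delta\to0$.

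Every other near tie satisfies $|\max_{\delta\sigma^2<i\le w}V_i-M_-|\le\lambda$. By (10), this difference increases in $j$ at rate at least $c\delta/\sigma$. There are therefore at most $C\lambda\sigma/\delta$ such near ties, deterministically. This proves (c). ∎

### F. Proof of Lemma 5

All counts below are over $j\in\mathcal J$ and are set to zero off $\mathcal E$. For a branch $\beta$, let $W_\beta$ be its limit in Lemma 2(d). Let $W_i$ be the sum of these limits over the branches at index $i$.

For $i\le0$, define $W_i'$ in the same way, but divide $W_\beta$ by $\rho$ whenever $\beta$ is scanned after the next spine node. Then $W_i/\rho\le W_i'\le W_i$, and $W_i'$ does not depend on $j$. Put

$$
P_\pm=\sum_{i\in I_\pm}e^{V_i}W_i,\qquad P'=\sum_{i\in I_-}e^{V_i}W_i',\qquad X(j)=\log(P_+/P').
$$

*Step 1: Reduction to near ties.* Let $Y_\pm$ be the number of nodes traced after layer $k+j$ in the bushes indexed by $I_\pm$, divided by $\nu(a,j)$. Call $j$ *balanced* if $Y_+/Y_-$ or $P_+/P_-$ lies in $[1/(2d),2d]$.

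On $\mathcal G$, Lemma 3(c) and Property 2 show that all other bushes contribute $o(e^{-\sigma/2})$ on this scale, while $Y_\pm\ge e^{-\ell-C}$. By (7), every outward crossing with $j\in\mathcal J$ therefore occurs at a balanced $j$.

Condition on the ages and suppose, for example, that $\Delta\ge0$. If $Y_+\le2dY_-$, then either $Y_+\le e^{M_+-\Delta/2}$ or $Y_-\ge e^{M_-+\Delta/2}/(2d)$. The first event has probability at most $Ce^{-c\sqrt\Delta}$, by Lemma 2(c) for the bush attaining $M_+$. The second has probability at most $\min(1,C\Sigma e^{-\Delta/2})$, by Markov's inequality. The same argument applies to $P_\pm$. Thus

$$
\mathbb P(j\text{ balanced}\mid\text{ages})\le Ce^{-c\sqrt{|\Delta|}}\sqrt\Sigma .
$$

Sum this over unit ranges of $|\Delta|$ using Lemma 4(b). The range $|\Delta|>\sigma$ is negligible because $\Sigma\le2w+1$. We obtain

$$
\mathbb E\,\#\{j\text{ balanced},\ j\notin\mathcal N_\lambda\}\le\varepsilon_\lambda\sigma+o(1),\qquad\varepsilon_\lambda\to0\ \text{ as }\lambda\to\infty. \tag{17}
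$$

Let $H$ be the number of balanced $j$. By (17) and Lemma 4(c), $H/\sigma$ is uniformly integrable.

*Step 2: Replacing node counts by their limits.* Define

$$
\mathrm{Err}(j)=e^{-\sigma/2}+\sum_{|i|\le w}\ \sum_{\beta\text{ at }i}\ \sum_{s\in\{0,1\}}\left|\frac{Z_\beta(\alpha_i,j-i-s)}{\nu(a,j)}-\rho^{-s}e^{V_i}W_\beta\right| .
$$

A branch on the near side contributes to $A'(r)$ its count after layer $r$ if it is scanned before the spine, and its count after layer $r-1$ otherwise. So on $\mathcal G$, after division by $\nu(a,j)$, the numbers $B(r)$, $B(r-1)$ and $A'(r)$ are within $\mathrm{Err}(j)$ of $P_+$, $P_+/\rho$ and $P'$, respectively. The term $e^{-\sigma/2}$ covers the distant bushes and the repeated counting of spine nodes.

Fix a small $\eta>0$, and call $j$ *accurate* if $\mathrm{Err}(j)\le\eta\min(P_+,P_-)/\rho$. By Lemma 2(d),

$$
\mathbb E[\mathrm{Err}(j)\mid\text{ages}]=o(1)\,e^{\max(M_+,M_-)}\,\Sigma.
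$$

Moreover, $e^{-M_\pm}P_\pm$ is at least the value of $W_i$ at a maximizing index, which is positive and has a fixed law. For fixed $\lambda$ and $j\in\mathcal N_\lambda$, Markov's inequality therefore bounds the conditional probability of inaccuracy by $o(1)\sqrt\Sigma$. By Lemma 4(b) and (17), the number $H_\eta$ of balanced but inaccurate $j$ satisfies $\mathbb EH_\eta=o(\sigma)$.

For accurate $j$, (6) shows that a crossing implies $X\in[-3\eta,h+3\eta]$, and that $X\in[3\eta,h-3\eta]$ implies a crossing. Let $U^+$ and $U^-$ count the $j$ for which $X$ lies in these two intervals, respectively. All such $j$ are balanced. Hence the number $U$ of outward crossings satisfies

$$
U^--H_\eta\le U\le U^++H_\eta,\qquad U^\pm\le H. \tag{18}
$$

*Step 3: The scaling limit.* By Donsker's theorem and the moment bound on $\chi_\pm$, the interpolated walk $R_{u\sigma^2}/\sigma$ converges in law to $h\mathbb B(u)$ in the norm $\sup_u|f(u)|/(1+u^2)$. By Skorokhod's representation, we may assume that the convergence is almost sure. With probability tending to one, $\mathcal E$ holds and $|\log W_i|\le\ell$ for all $|i|\le w$. We work on this event.

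Put $F(u)=h\mathbb B(u)-g^2u^2/(2z)$. By (9), $\Delta/\sigma$ converges locally uniformly in $y$ to

$$
\Lambda(y)=\max_{u\ge0}\{F(u)+gyu/z\}-\max_{u\le0}\{F(u)+gyu/z\}.
$$

So does $X/\sigma$, uniformly over scanning orders, since $X=\Delta+O(\ell)$. By the law of the iterated logarithm, neither maximum is ever attained at $0$. Hence $\Lambda$ is a continuous increasing bijection of $\mathbb R$.

At the zero $y_0$ of $\Lambda$, the maximizers are the points where $F$ touches the segment of its least concave majorant that lies over $0$. Almost surely there are exactly two such points, $u_-<0<u_+$. To see this, fix three disjoint compact rational intervals, in increasing order. The path over the first two determines their common upper tangent. An independent Gaussian increment separates the second interval from the third, so this line is tangent over the third with probability zero. Put $J=u_+-u_-$.

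Both $X$ and $\Delta$ are increasing in the real variable $j$, because $\partial_jV_i$ increases with $i$. They therefore take values in a fixed bounded interval only when $y=y_0+o(1)$. For such $y$, the terms of $P_+$ and $P'$ with $u$ outside any fixed neighborhood of $u_+$ and $u_-$, respectively, have relative weight exponentially small in $\sigma$. By (10),

$$
\sigma\,\partial_jX\to gJ/z,
$$

uniformly over these $y$ and over scanning orders. The same holds for the one-sided derivatives of $\Delta$. For fixed $x_1<x_2$, it follows that

$$
\frac1\sigma\,\#\{j:X(j)\in[x_1,x_2]\}\to\frac{z(x_2-x_1)}{gJ} \tag{19}
$$

in probability, uniformly over scanning orders. The same limit holds for $\Delta$.

*Step 4: The constant.* For a stationary point process, the expected reciprocal length of the gap containing the origin equals the intensity. Groeneboom's result and Brownian scaling thus give $\mathbb E[1/J]=k_1(g^2/(2zh))^{2/3}$. By (19) for $\Delta$ and Lemma 4(c),

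$$
\frac{\mathbb E\hat U}\sigma\to\frac{hz}g\,\mathbb E[1/J]=k_1(hzg/4)^{1/3}.
$$

Finally, let $\mathcal D=H_\eta+\max|U^\pm-\hat U|$, where the maximum is over both signs and all scanning orders. By (18), $|U-\hat U|\le\mathcal D$ on $\mathcal G$. By (19) and uniform integrability, $\limsup\mathbb E\mathcal D/\sigma\le C\eta$. Letting $\eta\to0$ sufficiently slowly completes the proof. ∎

### G. Proof of Corollary 1

As in (1), it suffices to count outward passages of edges between $\hat v_{r-1}$ and $\hat v_r$. Each one entails an outward crossing in layer $r$. By the proof of Theorem 1, only spine edges with $a_k\in\Pi'$ and balanced $j\in\mathcal J$ matter.

A passage requires $B(r-1)\le A(r-1)$ and $B(r)\ge A(r)$. If $j$ is accurate, this forces $|\log(P_+/P_-)|\le3\eta$. Apply (19) with $W_i'=W_i$, together with uniform integrability and $\mathbb EH_\eta=o(\sigma)$. On $\mathcal G$, the number of passages of an edge is then bounded by a local quantity of mean at most $(C\eta+o(1))\sigma$. Sum with the Mecke formula, let $\eta\to0$, and apply Lemma 1. ∎

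### H. Proof of Theorem 2

For a non-root node $x$, let $T_x$ be its subtree and $\pi(x)$ the number of nodes traced before $x$. DFS traces $T_x$ consecutively. So the edge into $x$ is crossed outward at most once, and only if $|T_x|\ge\pi(x)$. Call $x$ *heavy* in this case. Non-root ancestors of heavy nodes are heavy.

Suppose that $x$ and $x'$ are heavy, neither is an ancestor of the other, and $x$ is traced first. Then $\pi(x')\ge\pi(x)+|T_x|\ge2\pi(x)$. This doubling argument, which also underlies [1, Theorem 2], shows that the heavy nodes lie on at most $1+\log_2N$ paths from the root.

Work under $\mathbb Q$ and on $\mathcal G$. At each $v_i$ with $i<D$, independently and with probability at least $1/2$, some branch is scanned before the spine. With probability tending to one, this happens at least once among every $\ell$ consecutive such nodes. Properties 1 and 2 then give, for every non-root $x$ in the bush at $v_k$,

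$$
\pi(x)\ge\exp\{(b-1)a_k-C\ell^{3/2}\}.
$$

For $k<\ell$, this bound holds simply because $\pi(x)\ge1$.

Now let $j\to\infty$ in Lemma 2(b), and use $m(a,\infty)\le Ce^{(b-1)a}$. The probability that some node at depth $\ell^2$ in a given bush has a subtree this large is at most $C\kappa^{\ell^2}e^{C\ell^{3/2}}=o(1/t)$. So with probability tending to one, no heavy node lies at depth $\ell^2$ or more in any bush. By (1),

$$
L_N\le2D+2\ell^2(1+\log_2N).
$$

Lemma 1 transfers this bound to $\mathbb G_N$ as before. ∎
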